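# Tightness Sets of the MAP Relaxation in Continuous MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

The local consistency relaxation of the MAP problem in a continuous Markov random field is tight exactly when no graph cover has a better solution, per copy, than the model itself. We ask what this criterion permits: as the strength of an external field varies over $[0,1]$, on which sets can the relaxation be tight? For finite state spaces, and for pairwise quadratic energies, the set is always a finite union of intervals. We show that for polynomial energies the possible sets are exactly the effectively closed sets, and that all of them arise from pairwise cubic energies on graphs with two cycles. Consequently, tightness is undecidable, even for one fixed cubic model with the field strength as the only input, and the smallest cover that witnesses a gap has no computable size bound. We conclude by showing that undecidability persists for strongly log-concave models whose MAP assignment is known.

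## 1 Introduction

MAP inference in a graphical model is commonly approximated by optimizing over locally consistent marginals. For finite state spaces, this relaxation is a linear program [1], and its tightness for a given model can be settled by a finite computation. The families of potentials for which it is always tight have also been characterized [2].

For continuous state spaces, the relaxation is infinite dimensional. It is known to be tight for log-concave decomposable models [3; 4] and for log-supermodular decomposable models [4; 5]. Ruozzi [4] gave a necessary and sufficient condition in terms of graph covers and remarked that it looks difficult to verify, as it involves covers of every size. There were reasons to hope that small covers would be enough. For Gaussian models, 2-covers suffice [6], and the general obstruction to tightness in [4] is also a 2-cover. For the related semidefinite hierarchies, the objectives on which a given level is exact form a semialgebraic set [7], and finite convergence of the sparse hierarchy is characterized by algebraic certificates [8].

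In this work, we ask how complicated the region of tightness can be. We fix a model with polynomial energy, apply an external field of strength $h\in[0,1]$, and consider the set of $h$ for which the relaxation is tight. The cover criterion imposes one restriction on this set: its complement can be enumerated by searching through covers. We prove that there is no other restriction. This holds for pairwise models with scalar variables and cubic energies, and the degree cannot be lowered. In particular, the cover criterion cannot be replaced by any algorithmic test.

The closest precedents concern other objects. Průša and Werner [9] showed that discrete local marginal polytopes can encode arbitrary linear programs. Wang and Navascués [10] proved undecidability for ground state energies of translation-invariant models on the infinite square lattice, and Hatami and Norine [11] did so for inequalities between homomorphism densities. Our models have finitely many variables and treewidth two, and their MAP problems are decidable, so the undecidability is introduced by the relaxation. We borrow the encoding of counters by prime powers from Minsky [12] and Conway [13]. As in [11], we set a small reward against a penalty for leaving a countable set of valid encodings.

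## 2 Prerequisites

Let $G=(V,E)$ be a finite simple graph, and let each variable $x_i$ range over a compact interval. A pairwise model is a function $f=\exp(-\mathcal E)$ with energy
$$\mathcal E(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{ij\in E}\theta_{ij}(x_i,x_j),$$
where all terms are continuous. The MAP problem is to minimize $\mathcal E$. The model is *polynomial* if the intervals have rational endpoints and the terms are polynomials with rational coefficients. A polynomial model is *quadratic* or *cubic* if its terms have total degree at most two or three, respectively.

### 2.1 The MAP relaxation and graph covers

The value of the MAP relaxation is
$$\operatorname{relax}(\mathcal E)=\inf_\tau\ \sum_{i\in V}\int\theta_i\,d\tau_i+\sum_{ij\in E}\int\theta_{ij}\,d\tau_{ij},$$
where $\tau_i$ and $\tau_{ij}$ are Borel probability measures and $\tau_{ij}$ has marginals $\tau_i$ and $\tau_j$. The relaxation is *tight* if $\operatorname{relax}(\mathcal E)=\min\mathcal E$.

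An $M$-cover $H$ of $G$ has $M$ copies of each vertex and, for each edge $ij$, a perfect matching between the copies of $i$ and the copies of $j$. Giving each vertex and edge of $H$ the term of the one that it copies defines an energy $\mathcal E^H$.

**Theorem 2.1** (Ruozzi [4])**.** *With $H$ ranging over the $M$-covers of $G$,*
$$\operatorname{relax}(\mathcal E)=\inf_M\ \inf_H\ \frac1M\min\mathcal E^H.$$

In our compact setting, this follows from the finite-state version [14] by rounding the variables to a grid and using uniform continuity. We say that an $M$-cover *witnesses a gap* if $\min\mathcal E^H<M\min\mathcal E$. The relaxation is tight if and only if no cover witnesses a gap.

### 2.2 Effectively closed sets

A set $O\subseteq\mathbb R$ is *effectively open* if it is the union of a recursively enumerable family of open intervals with rational endpoints. A set $F\subseteq[0,1]$ is *effectively closed* if $F=[0,1]\setminus O$ for such an $O$.

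We will use Tarski's theorem [15]: the first-order theory of the real field is decidable, and every subset of $\mathbb R$ definable in it is a finite union of points and intervals.

## 3 Tightness sets

Given a model $\mathcal E$ and a vector $b\in\mathbb Q^V$, let $\mathcal E_h(x)=\mathcal E(x)-h\,b^Tx$. This is the model in an external field of direction $b$ and strength $h$.

**Definition 3.1.** *The **tightness set** of $(\mathcal E,b)$ is the set of $h\in[0,1]$ for which the MAP relaxation of $\mathcal E_h$ is tight.*

**Theorem 3.2.** *Let $F\subseteq[0,1]$. The following are equivalent.*

1. *$F$ is effectively closed.*
2. *$F$ is the tightness set of $(\mathcal E,b)$ for some polynomial model $\mathcal E$ and some $b$.*
3. *$F$ is the tightness set of $(\mathcal E,b)$ for some cubic model $\mathcal E$, on a graph with exactly two cycles, and some $b$.*

For example, a cubic model can be tight exactly on the middle-thirds Cantor set, or only at $h=1/\pi$. Covering the rationals by an enumerable family of intervals of total length $0.01$ gives a model that is tight for at least 99% of all field strengths and for no rational one.

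The proof of Theorem 3.2 is given in Appendix A. Its main construction uses two cycles that share a vertex, so that a cover amounts to two permutations of the copies of that vertex. One permutation executes a counter machine whose counters are encoded in a single real number. The other verifies the tests that the machine makes, including comparisons with $h$. A halting run earns a reward, which is always smaller than the cost of faking such a run.

### 3.1 Deciding tightness

**Corollary 3.3.** *There are a cubic model $\mathcal E$ and a vector $b$ such that the models $\mathcal E_{2^{-k}}$, $k\in\mathbb N$, have the following properties.*

1. *No algorithm decides, given $k$, whether the relaxation is tight.*
2. *When it is not tight, the least $M$ for which an $M$-cover witnesses a gap is not bounded by any computable function of $k$.*
3. *The set of $k$ for which it is tight is not recursively enumerable.*

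*Proof.* Let $\mathcal K\subset\mathbb N$ be recursively enumerable and undecidable. Apply Theorem 3.2 to the complement of $\bigcup_{k\in\mathcal K}(\frac34 2^{-k},\frac54 2^{-k})$. The relaxation is then tight at $2^{-k}$ if and only if $k\notin\mathcal K$, which gives 1 and 3. Whether a given cover witnesses a gap is decidable by Tarski's theorem, so a computable bound on $M$ would contradict 1. ∎

By part 3, every sound system of mechanically checkable certificates misses some tight cubic model. This applies to sums of squares of unbounded degree, to reparameterizations by piecewise polynomial messages, and to any enumerable list of decidable sufficient conditions.

## 4 Quadratic models vs. log-concave models

Gaussian models are both quadratic and log-concave, and their tightness is determined by 2-covers. In this section, we show that the first of these properties is enough to keep the problem decidable and that the second is not.

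### 4.1 Quadratic MRFs

The following is a continuous form of the half-integrality behind roof duality [16], and it uses the same kind of signed 2-cover as [6]. We include it only to show that the degree in Theorem 3.2 is optimal.

**Proposition 4.1.** *Every quadratic model has a 2-cover $H$ such that $\operatorname{relax}(\mathcal E_h)=\frac12\min\mathcal E_h^H$ for all $b$ and $h$. Hence, tightness is decidable for quadratic models, and their tightness sets are finite unions of points and intervals.*

*Proof.* After moving univariate terms to the vertices, $\theta_{ij}=A_{ij}x_ix_j$. Let $H$ have vertices $i$ and $i'$, with edges $ij,i'j'$ if $A_{ij}\le0$ and edges $ij',i'j$ otherwise. Given a feasible $\tau$, let $Q_i$ be the quantile function of $\tau_i$. Set $x_i=Q_i(u)$ and $x_{i'}=Q_i(1-u)$, with $u$ uniform on $(0,1)$.

Among all couplings of two given distributions, the expected product is largest for the monotone coupling and smallest for the antitone one. The expected energy on $H$ is therefore at most twice the objective value of $\tau$. Thus $\frac12\min\mathcal E^H_h\le\operatorname{relax}(\mathcal E_h)$, and Theorem 2.1 gives equality. The remaining claims follow from Tarski's theorem. ∎

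### 4.2 Strongly log-concave MRFs

**Theorem 4.2.** *There is a fixed graph on which tightness is undecidable for polynomial models of degree at most 18 with variables in $[-1,1]$, even when $\nabla^2\mathcal E\succeq I$ throughout the box and the origin is the MAP assignment.*

*Proof.* Let $\mathcal E$ be one of the models $\mathcal E_{2^{-k}}$ of Corollary 3.3, rescaled to $[-1,1]^V$. By Remark A.8, we can compute a rational minimizer $\xi$ of $\mathcal E$. Define
$$\pi_i(y)=w(y)\big((1-y^2)\xi_i+y^2\big)-\big(1-w(y)\big),\qquad w(y)=(1-2y^2)^2.$$
This is an even polynomial of degree at most six. On $[-1,1]$ it is a convex combination of $\xi_i$, $1$, and $-1$, and it takes these values at $y=0$, $1$, and $1/\sqrt2$. It therefore maps $[-1,1]$ onto itself.

Attach a triangle to each vertex, with new variables $u_i,v_i\in[-1,1]$, and set
$$\tilde{\mathcal E}(y,u,v)=\mathcal E(\pi(y))+K\sum_{i\in V}\big[(y_i+u_i)^2+(u_i+v_i)^2+(v_i+y_i)^2\big].$$
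The bracket equals $y_i^2+u_i^2+v_i^2+(y_i+u_i+v_i)^2$, so we can compute a rational $K>0$ for which $\nabla^2\tilde{\mathcal E}\succeq I$ on the box. The minimum of $\tilde{\mathcal E}$ is $\min\mathcal E$, and it is attained at the origin.

The triangle terms are non-negative, so $\operatorname{relax}(\tilde{\mathcal E})\ge\operatorname{relax}(\mathcal E)$. Conversely, write any assignment on an $M$-cover $H$ of $G$ as $\pi(y)$, and take two copies of $H$, labeled by $y$ and $-y$. Join the two copies of each vertex, labeled $t$ and $-t$, by a hexagon that covers the corresponding triangle, and label it $t,-t,t,-t,t,-t$. All triangle terms vanish, so this $2M$-cover has energy $2\mathcal E^H(\pi(y))$. By Theorem 2.1, the two relaxations have the same value. Hence one is tight if and only if the other is. ∎

## 5 Discussion

We have characterized the tightness sets of polynomial MRFs. A single 2-cover decides tightness in degree two, while in degree three no algorithm does. The results concern exact tightness. The gaps in our construction are very small, and the value of the relaxation can always be approximated to any prescribed accuracy by discretization.

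The relaxation is always tight on trees, and two cycles suffice for Theorem 3.2. We leave open the case of a single cycle, where there is no second permutation with which to verify the tests of the machine.

## A Proof of Theorem 3.2

Clearly 3 implies 2. To see that 2 implies 1, note that the set of $h\in\mathbb R$ at which a given cover witnesses a gap is open. Whether it contains a given rational interval is decidable by Tarski's theorem. Running through all covers and all rational open intervals shows that the set of $h$ at which the relaxation is not tight is effectively open.

It remains to show that 1 implies 3. Fix an effectively open set $O$ with $F=[0,1]\setminus O$. Throughout, $h\in[0,1]$ and $x_+=\max(x,0)$. Ranges of variables are compact intervals with rational endpoints. Piecewise polynomial functions have finitely many pieces, with rational breakpoints and coefficients.

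### A.1 Functions expressible by cubic trees

Following the terminology of valued constraint satisfaction, call a family of functions $c_h(x,y)$ *expressible* if
$$c_h(x,y)=\kappa h^2+\min\mathcal E_h$$
for some $\kappa\in\mathbb Q$ and some cubic model with a field on a tree. Here $x$ and $y$ are the variables at two distinct vertices, the *terminals*, and the minimum is over all other variables. Functions of one terminal are treated in the same way.

Gluing trees shows that expressibility is preserved by adding an expressible function of one terminal and by forming $\min_w[c_h(x,w)+c'_h(w,y)]$. It is also preserved by positive rational scaling.

**Lemma A.1.** *A continuous piecewise cubic function of one variable whose derivative has no upward jumps is expressible.*

*Proof.* Such a function is a cubic polynomial plus a non-negative rational combination of translates of $-x_+$, $\pm x_+^2$, and $\pm x_+^3$. For $|x|\le B$, minimizing over $y\in[0,B]$ gives
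$$\min_y(-xy)=-Bx_+,\qquad \min_y(x+y)^2=x_+^2,\qquad \min_y(y^2-2xy)=-x_+^2,$$
$$\min_y(2y^3-3xy^2)=-x_+^3,\qquad \min_y\big[B(x+y)^2+(x+y)^3\big]=Bx_+^2+x_+^3.$$
Adding $-Bx_+^2$ to the last function gives $x_+^3$. ∎

Let $g_h:\mathbb R\to\mathbb R$ be maps with a common Lipschitz constant. We call $g$ *realizable on* $S\subseteq\mathbb R$ if, for any ranges of $x$ and $y$, there is an expressible $c_h$ such that
$$c_h(x,y)\ge(y-g_h(x))^2\ \text{ everywhere},\qquad c_h(x,y)=0\ \text{ if }x\in S\text{ and }y=g_h(x).$$

**Lemma A.2.**

1. *Rational affine maps, the maps $x\mapsto x\pm h$, and increasing piecewise linear bijections of $\mathbb R$ are realizable on $\mathbb R$.*
2. *The map $x\mapsto|x|$ is realizable on every compact set that does not contain $0$.*
3. *If $g$ is realizable on $S$, and $g'$ is realizable on a bounded set containing every $g_h(S)$, then $g'\circ g$ is realizable on $S$.*

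*Proof.* For affine maps and for $x\pm h$, use $(y-g_h(x))^2$ itself. For an increasing piecewise linear bijection $g$ with largest slope $C$, choose $\phi$ and $\psi$ with $\phi'=g$, $\psi'=g^{-1}$, and $\phi(0)=\psi(g(0))=0$. Both are expressible by Lemma A.1. The gap in Young's inequality is
$$\phi(x)+\psi(y)-xy=\int_{g(x)}^y\big(g^{-1}(s)-x\big)\,ds\ \ge\ \frac{(y-g(x))^2}{2C}.$$
It vanishes at $y=g(x)$, so scaling by $2C$ proves 1.

For 2, choose rationals $0<\eta<B$ with $\eta\le|x|\le B$ on the given set. For $w\in[\eta,B]$ and any $x$,
$$w^3-3x^2w+2|x|^3=(w-|x|)^2(w+2|x|)\ge\eta\,(w-|x|)^2.$$
The function $|x|^3$ is expressible by Lemma A.1, so we may take
$$c(x,y)=2\min_{w\in[\eta,B]}\big[\eta^{-1}(w^3-3x^2w+2|x|^3)+(y-w)^2\big].$$

For 3, let $C$ be a rational Lipschitz constant for $g'$. Then
$$\big(y-g'_h(g_h(x))\big)^2\le(1+C^2)\big[(w-g_h(x))^2+(y-g_h'(w))^2\big].$$
Take $(1+C^2)\min_w[c_h(x,w)+c'_h(w,y)]$, where the range of $w$ contains every $g_h(S)$. ∎

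**Lemma A.3.** *Let*
$$R_h=\bigcup_{j=1}^k\big\{(\alpha_j(t)+\beta_jh,\ \tilde\alpha_j(t)+\tilde\beta_jh):t\in I_j\big\},$$
*where each $I_j$ is a compact rational interval or a rational point, $\alpha_j$ and $\tilde\alpha_j$ are strictly increasing rational affine maps, and $\beta_j,\tilde\beta_j\ge0$ are rational. For any ranges of $x$ and $y$, there is an expressible $c_h$ that vanishes on $R_h$ and satisfies $c_h(x,y)\ge\operatorname{dist}((x,y),R_h)^2$.*

*Proof.* By translating the parameters, we may assume that $I_1<\dots<I_k$ are disjoint. Let $S$ be their union. We first construct a map $g$, realizable on $S$, with $g_h(t)=\alpha_j(t)+\beta_jh$ for $t\in I_j$.

Put $\mu_j=1+\beta_j$. Choose an integer $B$ with $|\alpha_j|+\mu_j\le B$ on $I_j$ for every $j$, and let $D=B+1$. For $0\le j\le k$, call $[4Dj-B,4Dj+B]$ block $j$. The map
$$N(x)=\big|2D-|x-D|\big|-D$$
fixes block $0$ pointwise and translates block $j$ onto block $j-1$ for $j\ge1$. Neither absolute value vanishes on the blocks, so $N$ is realizable on their union by Lemma A.2. Let $g$ be the composition of the following maps, in order:

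1. an increasing piecewise linear bijection sending $t\in I_j$ to $4Dj+\alpha_j(t)/\mu_j$;
2. addition of $h$;
3. an increasing piecewise linear bijection sending $4Dj+s$ to $4Dj+\mu_js$ for $|s|\le B/\mu_j$ and $1\le j\le k$;
4. $k$ applications of $N$;
5. subtraction of $h$.

After the third map, $t\in I_j$ has been sent to the point $4Dj+\alpha_j(t)+\mu_jh$ of block $j$. Thus $g$ has the required values, and it is realizable on $S$ by Lemma A.2.

Construct $\tilde g$ in the same way for the second coordinate, and let $d_h$ and $\tilde d_h$ realize $g$ and $\tilde g$. With $t$ ranging over an interval containing $S$, set
$$c_h(x,y)=K\min_t\big[d_h(t,x)+\tilde d_h(t,y)+\operatorname{dist}(t,S)^2\big].$$
The last term is expressible by Lemma A.1, and $c_h$ vanishes on $R_h$. If $C$ is a rational Lipschitz constant for both maps, then replacing $t$ by a nearest point of $S$ gives
$$\operatorname{dist}((x,y),R_h)^2\le2(x-g_h(t))^2+2(y-\tilde g_h(t))^2+4C^2\operatorname{dist}(t,S)^2.$$
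Hence $K=2+4C^2$ suffices. ∎

### A.2 A counter machine for $O$

A *counter machine* has counters $a_1,\dots,a_n\in\mathbb N$, finitely many states, including an initial and a halting state, and finitely many *rules*. Each rule has a source state, a target state, a guard, and an update. The *ordinary guards* are "true", "$a_i=0$", and "$a_i>0$". The update does nothing, increments a counter, or decrements $a_i$, the last only under the guard $a_i>0$. A run may apply any rule that leaves the current state and whose guard holds. Every recursively enumerable subset of $\mathbb N^2$ is the set of initial values $(a_1,a_2)$ from which some such machine, with its other counters initially zero, can halt [12].

Let $\ell_i$ be the $i$th odd prime. Put $p_0=2$ and $p_i=2^{\ell_i}\ell_i$ for $i\ge1$. A *code* for the counters $(a_1,\dots,a_n)$ is a number
$$r=p_0^{-a_0}p_1^{-a_1}\cdots p_n^{-a_n},$$
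where $a_0\ge1$ is any integer. A code determines its counters by unique factorization.

**Lemma A.4.** *If $r>r'$ are codes, then $r-r'\ge\frac12r^{3/2}$.*

*Proof.* The largest power of two dividing $p_i$ is at least $\sqrt{p_i}$. Hence the integers $s=1/r$ and $s'=1/r'>s$ are both divisible by a power of two that is at least $\sqrt s$. It follows that $s'\ge s+\sqrt s$, and so $1/s-1/s'\ge\frac12s^{-3/2}$. ∎

For a code $r$, let $j$ be the integer with $2^jr\in(\frac12,1]$, and define $\nu(r)=16\cdot2^jr-12$. This number lies in $(-4,4]$ and depends only on the counters. We allow two further guards, called *comparisons*. They have the form $\nu(r)\in J$, with $J=[h-1,h]$ or $J=[h,h+1]$. A *loose run* is defined like a run, except that each comparison need only satisfy $\operatorname{dist}(\nu(r),J)\le2^{-a_1}$, for the current value of $a_1$.

By compactness, the set
$$W=\Big\{(a_1,a_2):\big[\nu(p_1^{-a_1})-2^{-a_1},\ \nu(p_1^{-a_1}p_2^{-a_2})+2^{-a_1}\big]\subseteq O\Big\}$$
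is recursively enumerable. Let $\mathcal A$ be the machine that starts with all counters at zero and does the following.

1. It increments $a_1$ any number of times and then passes the guard $\nu(r)\in[h-1,h]$.
2. It increments $a_2$ any number of times and then passes the guard $\nu(r)\in[h,h+1]$.
3. It runs a machine with ordinary guards that can halt exactly when $(a_1,a_2)\in W$.

**Lemma A.5.** *If $h\in O$, then $\mathcal A$ has a halting run. If $\mathcal A$ has a loose halting run, then $h\in O$.*

*Proof.* Suppose that $[h-2\eta,h+2\eta]\subseteq O$, with $0<\eta<1$. Since $\log_2p_1$ is irrational, its multiples are dense modulo one, and there is an $a_1$ with $2^{-a_1}\le\eta$ and $\nu(p_1^{-a_1})\in[h-\eta,h]$. Similarly, there is an $a_2$ with $\nu(p_1^{-a_1}p_2^{-a_2})\in[h,h+\eta]$. These choices pass both comparisons, and $(a_1,a_2)\in W$.

In a loose halting run, the chosen pair $(a_1,a_2)$ lies in $W$. The two comparisons place $h$ in the interval in the definition of $W$, so $h\in O$. ∎

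We now describe the rules of $\mathcal A$ in terms of codes. Fix a power of two $L\ge2\max_{i\le n}p_i$. The update of a rule $e$ is carried out by multiplying the code by $\lambda_e$, which is $1/L$ for no change, $1/(Lp_i)$ for an increment of $a_i$, and $p_i/L$ for a decrement. Let $\Lambda$ consist of all the numbers $\lambda_e$ and $1/p_0,\dots,1/p_n$. Every element of $\Lambda$ is at most $\frac12$.

To the guard of $e$ we associate a set of seeds $Y_e$ and a set of divisors $P_e$. Write $P=\{p_0,\dots,p_n\}$.

| guard | $Y_e$ | $P_e$ |
|---|---|---|
| true | $\{1\}$ | $P$ |
| $a_i=0$ | $\{1\}$ | $P\setminus\{p_i\}$ |
| $a_i>0$ | $\{1/p_i\}$ | $P$ |
| $\nu(r)\in J$ | $(12+J)/16\subseteq[\frac{11}{16},\frac{14}{16}]$ | $\{2\}$ |

Let $\Gamma_e$ be the set of numbers $y/(2d)$, where $y\in Y_e$ and $d$ is a possibly empty product of elements of $P_e$, with repetition allowed. A code satisfies the guard of $e$ if and only if it lies in $\Gamma_e$. For an ordinary guard, every element of $\Gamma_e$ is a code.

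### A.3 The model

Introduce a *mode* $e$ and an *auxiliary mode* $\hat e$ for each rule $e$, together with two modes $\mathsf{free}$ and $\mathsf{halt}$. Identify the modes with $0,\dots,m$, where $\mathsf{halt}=m$, and write $\langle q,r\rangle=3q+r$. Every $z\in[0,3m+1]$ equals $\langle q,r\rangle$ for a unique mode $q$ and a unique $r\in[-1,2)$, which we call its *register*.

Define two relations $R^1_h$ and $R^2_h$ by the transitions below. Here $r$ ranges over $[0,1]$ unless stated otherwise.

The relation $R^1_h$ executes the machine.

- *Start:* $\langle\mathsf{free},\frac12\rangle\to\langle e,\frac12\rangle$ if $e$ leaves the initial state.
- *Step:* $\langle e,r\rangle\to\langle q,\lambda_er\rangle$ if $q$ is a rule leaving the target of $e$, or if that target is the halting state and $q=\mathsf{halt}$.
- *Exit:* $\langle\mathsf{halt},r\rangle\to\langle\mathsf{free},r\rangle$.
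- *Rewind:* $\langle\mathsf{free},\lambda r\rangle\to\langle\mathsf{free},r\rangle$ for $\lambda\in\Lambda$.
- *Idle:* $\langle q,r\rangle\to\langle q,r\rangle$ if $q$ is $\mathsf{free}$ or auxiliary.

The relation $R^2_h$ verifies the guards.

- *Start:* $\langle\mathsf{free},r\rangle\to\langle\hat e,r\rangle$ for $r\in Y_e$.
- *Step:* $\langle\hat e,r\rangle\to\langle\hat e,r/p\rangle$ for $p\in P_e$, and $\langle\hat e,r\rangle\to\langle e,r/2\rangle$.
- *Exit:* $\langle e,r\rangle\to\langle\mathsf{free},r\rangle$.
- *Rewind:* as in $R^1_h$.
- *Idle:* $\langle q,r\rangle\to\langle q,r\rangle$ if $q$ is $\mathsf{free}$ or $\mathsf{halt}$.

Both relations have the form required by Lemma A.3. Let $c_h^1$ and $c_h^2$ be the resulting functions on $[0,3m+1]^2$. Take trees expressing $c^1_h$, $c^2_h$, and $-2^{-16}(z-3m)_+^3$, and identify all five terminals with one vertex $z$. The two terminals of a tree from Lemma A.3 are more than two edges apart, so the resulting graph $G$ is simple and has exactly two cycles. This defines the cubic model $\mathcal E$ and the vector $b$. Let $\kappa$ be the sum of the three constants in the definition of expressibility.

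In an $M$-cover $H$, call the copies of $z$ *sites*. Each tree has $M$ lifts, which are disjoint apart from their terminals. For $k=1,2$, each site is the first terminal of exactly one lift of the tree for $c^k_h$ and the second terminal of exactly one. These lifts therefore define a permutation $\sigma_k$ of the sites, and every pair of permutations arises from a cover. Minimizing $\mathcal E^H_h+M\kappa h^2$ over all variables other than the sites leaves
$$\Phi=\sum_\omega\Big[c^1_h(z_\omega,z_{\sigma_1\omega})+c^2_h(z_\omega,z_{\sigma_2\omega})-2^{-16}(z_\omega-3m)_+^3\Big].$$
We call the $2M$ non-negative terms $c^k_h$ *penalties*, and we call $2^{-16}(z_\omega-3m)^3_+$ the *reward* at $\omega$.

**Lemma A.6.** *If $\mathcal A$ has a halting run, then $\Phi<0$ for some assignment on some cover.*

*Proof.* Let the run use the rules $e_1,\dots,e_T$, and put $\bar r_t=\frac12\lambda_{e_1}\cdots\lambda_{e_{t-1}}$. Form a cycle of $\sigma_1$ with labels
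$$\langle e_1,\bar r_1\rangle,\dots,\langle e_T,\bar r_T\rangle,\ \langle\mathsf{halt},\bar r_{T+1}\rangle,\ \langle\mathsf{free},\bar r_{T+1}\rangle,\dots,\langle\mathsf{free},\bar r_1\rangle.$$
For each $t\le T$, we have $\bar r_t\in\Gamma_{e_t}$. Thus $R^2_h$ contains a start and a sequence of steps leading from some $\langle\mathsf{free},y\rangle$ to $\langle e_t,\bar r_t\rangle$. An exit and a sequence of rewinds lead back to $\langle\mathsf{free},y\rangle$. Make this a cycle of $\sigma_2$ through the existing site labeled $\langle e_t,\bar r_t\rangle$, using new sites for the other labels.

Let each permutation fix the sites at which it is still undefined. All of these fixed points are idle transitions. Every penalty vanishes, and one reward is positive. ∎

**Lemma A.7.** *If $\mathcal A$ has no loose halting run of fewer than $M$ steps, then $\Phi\ge0$ for every assignment on every $M$-cover.*

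*Proof.* We will charge each positive reward to a penalty that is at least as large, without using any penalty twice.

Fix a site $\omega$ with positive reward, so that $z_\omega=\langle\mathsf{halt},\rho\rangle$ with $0<\rho\le1$. Its reward is $\delta^2$, where $\delta=2^{-8}\rho^{3/2}$. Call a penalty *small* if it is less than $\delta^2$. By Lemma A.3, the two labels in a small penalty lie within $\delta$ of the two ends of a transition, and so they have the same modes as those ends. If the transition is a step with multiplier $\lambda\le\frac12$, then the two registers $r$ and $r'$ satisfy
$$|r'-\lambda r|\le2\delta.\tag{1}$$
In particular, $r'\ge\rho$ implies $r\ge2r'-4\delta>r'$.

We explore backward from $\omega$, stopping as soon as we meet a penalty that is not small. First follow $\sigma_1^{-1}$. The only transitions of $R^1_h$ into $\mathsf{halt}$ or into a rule mode are steps and starts. Registers strictly increase as we go back through steps, so no site repeats. Unless we are stopped, we must therefore reach a site that is entered by a start. This gives distinct sites $\omega_1,\dots,\omega_T,\omega$ with modes $e_1,\dots,e_T,\mathsf{halt}$. Here $T<M$, and the rules $e_1,\dots,e_T$ lead from the initial state to the halting state.

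Next follow $\sigma_2^{-1}$ from each $\omega_t$. The only transitions of $R^2_h$ into $e_t$ or $\hat e_t$ are steps and starts. By the same argument, we pass through sites of mode $\hat e_t$ until we reach one that is entered by a start.

Suppose that all of the penalties met in this exploration are small. Along each path, the first register is within $\delta$ of an exact starting value. By (1), an error of at most $4\delta$ remains at most $4\delta$ after each step. Hence the register of $\omega_t$, which is at least $\rho$, is within $4\delta$ of both $\bar r_t=\frac12\lambda_{e_1}\cdots\lambda_{e_{t-1}}$ and some $\gamma_t\in\Gamma_{e_t}$. It follows that $\bar r_t,\gamma_t\ge\frac{63}{64}\rho$ and
$$|\bar r_t-\gamma_t|\le8\delta\le\tfrac1{16}\min(\bar r_t,\gamma_t)^{3/2}.\tag{2}$$

We show by induction that $e_1,\dots,e_T$ is a loose run. Assume that $e_1,\dots,e_{t-1}$ is one, so that $\bar r_t$ is a code for the current counters.

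- If $e_t$ has an ordinary guard, then $\gamma_t$ is a code. Lemma A.4 and (2) give $\bar r_t=\gamma_t$, so the guard holds.
- If the guard is $\nu(r)\in J$, then $\gamma_t=2^{-j}y$ for an integer $j$ and some $y\in[\frac{11}{16},\frac{14}{16}]$ with $16y-12\in J$. By (2), and because $\bar r_t\le p_1^{-a_1}\le4^{-a_1}$,
$$|2^j\bar r_t-y|\le\tfrac1{16}\,y\,\bar r_t^{1/2}\le\tfrac1{16}2^{-a_1}.$$
Thus $2^j\bar r_t\in(\frac12,1]$ and $\operatorname{dist}(\nu(\bar r_t),J)\le2^{-a_1}$.

We have found a loose halting run of fewer than $M$ steps, contrary to the hypothesis.

The exploration must therefore meet a penalty of size at least $\delta^2$. Charge the reward at $\omega$ to the first one. This penalty has the form $c_h^k(z_{\sigma_k^{-1}\omega'},z_{\omega'})$, where $\omega'$ is a site that the exploration has already reached. We can recover $\omega$ from $\omega'$ without knowing $\delta$: apply $\sigma_2$ as long as the mode is auxiliary, and then apply $\sigma_1$ until the mode is $\mathsf{halt}$. Different rewards are therefore charged to different penalties, and $\Phi\ge0$. ∎

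We can now finish the proof of the theorem. The machine cannot halt in zero steps, so Lemma A.7 gives $\Phi\ge0$ on the base graph. Equality holds at $z=\langle\mathsf{free},0\rangle$, which is idle in both relations. Thus $\min\mathcal E_h=-\kappa h^2$, and a cover witnesses a gap exactly when $\Phi$ takes a negative value on it. By Lemmas A.5, A.6, and A.7, such a cover exists if and only if $h\in O$. By Theorem 2.1, the tightness set of $(\mathcal E,b)$ is $F$. ∎

**Remark A.8.** For rational $h$, the label $z=\langle\mathsf{free},0\rangle$ extends to a rational minimizer of $\mathcal E_h$. Indeed, the parameter $t$ in Lemma A.3 can be taken rational, the maps in Lemma A.2 preserve rationality, and each minimum in Lemma A.1 is attained at one of $0,B,x,-x$. Since the minimum value $-\kappa h^2$ is known, a rational minimizer can be found by enumeration.
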